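# The exact convergence rate of the convex incremental extreme learning machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Chen [Neurocomputing 70 (2007) 3056–3062] introduced the convex incremental extreme learning machine (CI-ELM), which adds one random hidden node per step and performs a line search towards it. Their main theorem asserts convergence with probability 1 but gives no rate. This paper determines the error $e_n$ of the unmodified algorithm, for an individual target and along almost every sequence of nodes. Let $K(n)$ be the regularized approximation error of the target at penalty $1/n$, and let the leverage of the nodes grow regularly with exponent $\gamma\in(0,1)$. For nondegenerate targets with algebraically decaying $K$, all limit points of $\|e_n\|^2/K(n)$ lie in $[\gamma/2,2]$. If $K$ is regularly varying with index $-s<0$, this ratio converges to $\Gamma(\frac{1+\gamma+s}{2})/\Gamma(\frac{1+\gamma-s}{2})$. The hypothesis on the nodes is verified for threshold and ReLU$^k$ networks in every dimension $d$, with $\gamma=d/(d+2k+1)$.

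*Keywords:* Incremental extreme learning machine; Random hidden nodes; Convergence rate; Lower bounds; Line search

## 1. Introduction

A single-hidden-layer feedforward network with $n$ nodes computes

$$f_n(\mathbf x)=\sum_{i=1}^n\beta_i^{(n)}g_i(\mathbf x),\qquad g_i(\mathbf x)=G(\mathbf x,\mathbf a_i,b_i).\tag{1}$$

The usual choices are additive nodes $g(\mathbf a\cdot\mathbf x+b)$ and radial basis function (RBF) nodes $g(b\|\mathbf x-\mathbf a\|)$. Networks with randomly drawn hidden parameters were studied by Igelnik and Pao [9], among others. The incremental extreme learning machine [8] adds such nodes one at a time and leaves the old output weights unchanged. Huang and Chen [7] combined it with the relaxation of Jones [10] and Barron [3]. With $f_0=0$ and $e_n=f-f_n$, their CI-ELM is

$$f_n=(1-\beta_n)f_{n-1}+\beta_ng_n,\qquad \beta_n=\frac{\langle e_{n-1},g_n-f_{n-1}\rangle}{\|g_n-f_{n-1}\|^2}.\tag{2}$$

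As in their algorithm, $\beta_n$ is not clipped to $[0,1]$. We set $\beta_n=0$ if $g_n=f_{n-1}$. Theorem 2.2 of [7] asserts that $\|e_n\|\to0$ with probability 1 when the nodes have dense span.

The closest quantitative result known to us is due to Griebel and Oswald [6]. They bound the expected error from above when the factor multiplying $f_{n-1}$ is prescribed. For the linear recursion of noiseless stochastic gradient descent, Berthier, Bach and Gaillard [4] determine the exponent of the expected error and show that it depends on the regularity of the features. Neither result applies to (2), where the shrinkage depends nonlinearly on the residual, and neither identifies an almost sure limiting constant.

In this paper we prove matching upper and lower bounds for (2) and compute that constant. The results hold with probability 1 and for each admissible target separately.

## 2. Convergence rate of CI-ELM

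Let $H=L^2(X)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The nodes $g_1,g_2,\dots$ are independent elements of $H$ with a common law $\pi$, whose support $\mathcal G$ is bounded. We write $(\cdot,\cdot)$ and $|\cdot|_\pi$ for the inner product and norm of $L^2(\pi)$, and $\lesssim$ for inequality up to a constant factor.

**Definition 2.1.** The *regularized error* of a target $f\in H\setminus\mathcal G$ is

$$K(\tau)=\inf_{W\in L^2(\pi),\ \int W d\pi=1}\Big\{\Big\|f-\int W(v)\,v\,d\pi\Big\|^2+\frac1\tau\int W(v)^2\|f-v\|^2d\pi\Big\}.\tag{3}$$

It is nonincreasing, and $\tau K(\tau)$ increases to a limit $V\in(0,\infty]$. The target is *algebraic* if, for some $\delta>0$,

$$K(\tau)\lesssim(\sigma/\tau)^{2\delta}K(\sigma)\qquad(1\le\sigma\le\tau).\tag{4}$$

For example, (4) holds if $K(\tau)\asymp\tau^{-s}(\log\tau)^b$ at infinity with $s>0$. By Potter's bounds [5], it also holds if $K$ is regularly varying with index $-s<0$, that is, if $K(\lambda\tau)/K(\tau)\to\lambda^{-s}$ for every $\lambda>0$.

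**Definition 2.2.** A *weight* is a positive continuous function $\varrho$ on $\mathcal G$ with $\varrho$ and $1/\varrho$ bounded. The *leverage* of $v\in H$ is

$$\Lambda^\varrho_\tau(v)=\sup_{(\lambda,y)\in\mathbf R\times H,\ (\lambda,y)\ne0}\ \frac{(\lambda+\langle y,v\rangle)^2}{\int(\lambda+\langle y,\cdot\rangle)^2\varrho\,d\pi+\|y\|^2/\tau}.\tag{5}$$

The nodes are *regular of order* $\gamma\in(0,1)$, with exceptional closed subspace $\mathcal P\subset H$, if:

(R1) $\sup_{v\in\mathcal G}\Lambda^1_\tau(v)\lesssim\tau^\gamma$ and $\Lambda^1_\tau(0)\lesssim1$ for $\tau\ge1$;

(R2) for each weight $\varrho$, the limit of $\tau^{-\gamma}\Lambda_\tau^\varrho(v)$ as $\tau\to\infty$ exists for $\pi$-almost every $v$, and is positive almost everywhere outside $\mathcal P$.

**Remark 1.** Formula (5) is an affine version of the leverage scores of [1,12]. Section 3 verifies (R1) and (R2) for threshold and ReLU$^k$ nodes.

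The limit in (R2) is unchanged almost everywhere if the supremum is restricted to a fixed closed subspace of finite codimension. Indeed, the denominator in (5) is a squared Hilbert norm. The restriction therefore lowers $\Lambda_\tau^\varrho$ by a sum of a fixed number of squares of affine functions of unit norm, and this sum has bounded $\pi$-integral. It is thus $o(\tau^\gamma)$ almost everywhere along $\tau=i^{2/\gamma}$. Both suprema increase with $\tau$, which extends the conclusion to all $\tau$.

For comparison, we recall the known bound for prescribed shrinkage.

**Theorem 2.1** ([6, Theorem 3]). *Suppose the nodes have unit norm, $f_0=0$, and $f_n$ is the best approximation of $f$ of the form $\frac n{n+1}f_{n-1}+\beta g_n$. Then, for every $W\in L^2(\pi)$,*

$$(\mathbb E\|f-f_n\|^2)^{1/2}\le2\Big\|f-\int W(v)\,v\,d\pi\Big\|+2\Big(\frac{|W|_\pi^2+\|f\|^2}{n+1}\Big)^{1/2}.$$

Our main result is the following.

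**Theorem 2.2.** *Let the nodes be regular of order $\gamma$, and let $f\in H\setminus\mathcal G$. With probability 1, the CI-ELM iteration (2) has the following properties.*

(i) *$\limsup_n\|e_n\|^2/K(n)\le2$. This part requires only the first bound in (R1).*

(ii) *If $f\notin\mathcal P$ and $f$ is algebraic, then $\liminf_n\|e_n\|^2/K(2n/\gamma)\ge1$. In particular, $\liminf_n\|e_n\|^2/K(n)\ge\gamma/2$.*

(iii) *If $f\notin\mathcal P$ and $K$ is regularly varying with index $-s$, $0<s\le1$, then*

$$\lim_{n\to\infty}\frac{\|e_n\|^2}{K(n)}=\frac{\Gamma\big(\frac{1+\gamma+s}2\big)}{\Gamma\big(\frac{1+\gamma-s}2\big)}.\tag{6}$$

*In particular, if $f\notin\mathcal P$ and $V<\infty$, then $n\|e_n\|^2\to\gamma V/2$.*

**Proof.** Step (a) collects spectral estimates and step (b) proves (i). In (c) and (d) we undo the shrinkage and show that the resulting coefficients are square summable. In (e) we show that the fluctuations of the rescaled residual are dominated by the earliest nodes. Steps (f) and (g) deduce (ii) and (iii).

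**(a) Spectral estimates.** For $v\in\mathcal G\cup\{0\}$ put

$$t(v)=\|f-v\|^{-1},\qquad u(v)=t(v)(f-v),\qquad (Uy)(v)=\langle y,u(v)\rangle.$$

The point $v=0$ is needed only for (ii) and (iii), where $f\ne0$. The function $t$ is bounded above and away from zero, and $U:H\to L^2(\pi)$ is a contraction. Let

$$S=U^*U,\quad T=UU^*,\quad B=I-S,\quad h=U^*t,\quad A_\tau=(S+1/\tau)^{-1}.$$

If $p=\lambda t-Uy$, then $p/t$ is an affine function with linear part $y$. Hence (R1) gives

$$p(v)^2\lesssim\tau^\gamma\big(|p|_\pi^2+\|y\|^2/\tau\big),\qquad p(0)^2\lesssim|p|_\pi^2.\tag{7}$$

In particular, $L_\tau(v):=\langle u(v),A_\tau u(v)\rangle\lesssim\tau^\gamma$. Substituting $W=tw$ in (3) and writing $J=1/K$, we obtain

$$\begin{aligned}K(\tau)&=\min_{(t,w)=1}\big(\|U^*w\|^2+|w|_\pi^2/\tau\big),\\ J(\tau)&=(t,(T+1/\tau)^{-1}t)=\min_y\big(\|y\|^2+\tau|t-Uy|_\pi^2\big).\end{aligned}\tag{8}$$

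The last minimum is attained at $y_\tau=A_\tau h$. The function $r_\tau=t-Uy_\tau$ satisfies $U^*r_\tau=y_\tau/\tau$ and $(t,r_\tau)=J(\tau)/\tau$.

Define $\psi_j=(I-T)^jt=t-U\sum_{i<j}B^ih$. Uniformly in $v$, $n\ge1$ and $0\le j\le n$,

$$\|B^ju(v)\|^2+K(n)\psi_j(v)^2\lesssim(j+1)^{\gamma-1},\qquad |UB^ju(v)|_\pi^2\lesssim(j+1)^{\gamma-2},\tag{9}$$

$$\|B^jU^*\|^2+K(n)|\psi_j|_\pi^2\lesssim(j+1)^{-1},\qquad K(n)|T\psi_j|_\pi^2\lesssim(j+1)^{-3}.\tag{10}$$

These are immediate for $j=0$. For $j\ge1$, apply the spectral theorem with $\lambda^i(1-\lambda)^{2j}\lesssim j^{-i}/(1+j\lambda)$ for $0\le\lambda\le1$ and $i=0,1,2$. This gives everything except the bound on $\psi_j(v)$. That bound follows from (7) with $\tau=j$, because $(1-(1-\lambda)^j)^2/\lambda\le2/(\lambda+1/j)$ implies $\|\sum_{i<j}B^ih\|^2\le2J(j)$.

We use Karamata's Tauberian theorem in the following form [5, Corollary 1.7.3]. Let $a_j\ge0$ be nonincreasing, let $R$ be regularly varying with index $\rho>0$, and let $c\ge0$. If $\sum_j a_j(1+1/\tau)^{-j-1}=(c+o(1))R(\tau)$, then $a_j=(c+o(1))R(j)/(j\Gamma(\rho))$.

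For $a_j=\langle u(v),B^ju(v)\rangle$, this series equals $L_\tau(v)$. Moreover, $L_\tau/t^2$ is the supremum (5) for $\varrho=t^2$, restricted to $\lambda+\langle y,f\rangle=0$. By Remark 1 and (R1), the limit

$$\ell(v)=\lim_n n^{1-\gamma}\|B^nu(v)\|^2\tag{11}$$

exists almost everywhere and at $v=0$. It is bounded, and it is positive almost everywhere outside $\mathcal P$.

**(b) The upper bound.** Put $E_n=\|e_n\|^2$. Abbreviate $e=e_{k-1}$, $E=E_{k-1}$, $u=u(g_k)$ and $t=t(g_k)$. Since $e_k$ is the point of least norm on the line through $e$ and $u/t$,

$$1-\beta_k=\frac{1-t\langle e,u\rangle}{\|u-te\|^2},\quad E_k=\frac{E-\langle e,u\rangle^2}{\|u-te\|^2},\quad E-E_k=\frac{(tE-\langle e,u\rangle)^2}{\|u-te\|^2}.\tag{12}$$

If $E_k>0$, it follows that $1/E_k-1/E\ge(t-\langle e,u\rangle/E)^2$. This inequality also holds in the degenerate case $u=te$.

Fix $n$. If $k\le n$ and $E_{k-1}>2K(n)$, put $y=e_{k-1}/E_{k-1}$ and $r=t-Uy$. By (8),

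$$n|r|_\pi^2\ge J(n)/2\ge\|y\|^2.$$

Set $\chi_k=r(g_k)^2/|r|_\pi^2$ in this case, and $\chi_k=1$ otherwise. Given the past, $\chi_k$ has mean 1, and (7) gives $0\le\chi_k\le Cn^\gamma$. The conditional mean of $e^{-\lambda\chi_k}$ is thus at most $\exp(-\lambda+C\lambda^2n^\gamma/2)$ for $\lambda>0$. Hence

$$\mathbb P\Big(\sum_{k\le n}\chi_k<(1-\varepsilon)n\Big)\le\exp\big(-\varepsilon^2n^{1-\gamma}/(2C)\big).$$

On the event $E_n>2K(n)$ we have $1/E_n\ge\frac{J(n)}{2n}\sum_{k\le n}\chi_k$. The Borel–Cantelli lemma proves (i).

**(c) Rescaling.** From now on $f\notin\mathcal P$ is algebraic. Fix $m$ with $3K(m)\sup t^2\le1/4$, and let $n_*$ be the first $n\ge m$ with $E_n>3K(n)$. By (i), almost surely $n_*=\infty$ for some such $m$. It suffices to prove (ii) and (iii) on the event $n_*=\infty$.

For $m<n\le n_*$ we have $t\|e_{n-1}\|\le1/2$, so $2/9\le1-\beta_n\le6$. For $m\le n\le n_*$ define

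$$M_n=\prod_{m<k\le n}(1-\beta_k)^{-1},\qquad z_n=M_ne_n,\qquad q_n=M_nE_n.$$

Note that $q_nM_n=\|z_n\|^2$. For $m<n\le n_*$ introduce two functions of a node, both determined before $g_n$ is drawn:

$$c_n^0=q_{n-1}t-Uz_{n-1},\qquad c_n=\frac{c_n^0}{1-t\,Ue_{n-1}}.$$

Set both equal to zero for all other $n$.

Let $\alpha_n=c_n(g_n)$ for $n>m$. By (12), $\alpha_nt(g_n)=M_n\beta_n=M_n-M_{n-1}$ for $m<n\le n_*$. Since $f_m$ is an affine combination of $g_0:=0,g_1,\dots,g_m$, we can also choose $\alpha_0,\dots,\alpha_m$, depending only on these nodes, so that

$$z_n=\sum_{k=0}^n\alpha_ku(g_k),\qquad M_n=\sum_{k=0}^n\alpha_kt(g_k)\qquad(m\le n\le n_*).\tag{13}$$

For $m<n\le n_*$, formulas (12) and (4) give

$$\alpha_n^2\le9M_{n-1}^2(E_{n-1}-E_n),\qquad |c_n-c_n^0|_\pi\lesssim n^{-\delta}|c_n|_\pi.\tag{14}$$

**(d) Summability of the coefficients.** Choose $\kappa$ with $\max(0,1-\gamma-2\delta)<\kappa<1-\gamma$, and put $\Theta_n=\sum_{k\le n}k^\kappa|c_k|_\pi^2$. By (14) and the Cauchy–Schwarz inequality, there is $\varepsilon_0>0$ such that

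$$\Big(\sum_{k\le n}|c_k-c_k^0|_\pi\Big)^2\lesssim n^{\gamma-\varepsilon_0}\Theta_n.\tag{15}$$

In this step we condition on $g_1,\dots,g_m$, on which the constants may depend. We claim that

$$\mathbb E\,\Theta_\infty<\infty,\qquad\mathbb E\big[\|z_n\|^2\mathbf 1_{n<n_*}\big]\lesssim n^{\gamma-1}.\tag{16}$$

Let $\tau=2^j$ be large, and let $n_j$ be the first $n\ge m$ at which $E_n\le4K(\tau)$ or $n=n_*$. Then $n_j\le\tau$. Define $D_n=M_n-\langle y_\tau,z_n\rangle$, $\tilde D_n=D_n+\min(D_n,0)$, and

$$\Phi_n=\langle z_n,A_\tau z_n\rangle+\tau K(\tau)D_n\tilde D_n,\qquad p_n=UA_\tau z_n+\tau K(\tau)\tilde D_nr_\tau.$$

By (13), $D_n=\sum_{k\le n}\alpha_kr_\tau(g_k)$. By (7) and (8), $\tau K(\tau)|r_\tau|_\pi^2\le1$ and $\tau K(\tau)r_\tau(v)^2\lesssim\tau^\gamma$. Consequently

$$\Phi_m\lesssim\tau^\gamma,\qquad|p_n|_\pi^2\lesssim\Phi_n,\qquad p_n(v)^2\lesssim\tau^\gamma\Phi_n.$$

The function $D\mapsto D\tilde D$ has the Lipschitz derivative $2\tilde D$. Thus, for $m\le n<n_j$,

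$$\Phi_{n+1}\le\Phi_n+2\alpha_{n+1}p_n(g_{n+1})+C\tau^\gamma\alpha_{n+1}^2.$$

The identities following (8) give

$$(c_{n+1}^0,UA_\tau z_n)=\frac{\langle z_n,A_\tau z_n\rangle}\tau-q_nD_n,\qquad(c_{n+1}^0,r_\tau)=\frac{D_n+q_nJ(\tau)-M_n}\tau.$$

For $n<n_j$ we have $0\le K(\tau)M_n\le q_n/4$. Considering the two signs of $D_n$ separately, we get

$$(c_{n+1}^0,p_n)=\Phi_n/\tau+\tilde D_n\big(q_n-K(\tau)M_n\big)-q_nD_n\le\Phi_n/\tau.$$

Now $\alpha_{n+1}p_n(g_{n+1})$ is the sum of $(c_{n+1}^0,p_n)$, $(c_{n+1}-c_{n+1}^0,p_n)$, and a martingale difference with conditional variance $\lesssim\tau^\gamma\Phi_n|c_{n+1}|_\pi^2$. Multiply the recursion by $(1+2/\tau)^{-n-1}\in[e^{-2},1]$ and sum. We use (15) and the inequality $\mathbb E\sup|Y|\le3\,\mathbb E\langle Y\rangle^{1/2}$, valid for a square-integrable martingale $Y$ starting at zero with predictable quadratic variation $\langle Y\rangle$. For $\Phi^*=\max_{m\le n\le n_j}\Phi_n$ this yields

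$$\mathbb E\Phi^*\lesssim\tau^\gamma+\mathbb E(\tau^\gamma\Phi^*\Theta_{n_j})^{1/2}+\tau^\gamma\,\mathbb E\Theta_{n_j}.$$

All these expectations are finite, because $M_n\le(9/2)^n$. Hence $\mathbb E\Phi^*\lesssim\tau^\gamma(1+\mathbb E\Theta_{n_j})$.

By (4), we may choose $\sigma<\tau$, a fixed multiple of $\tau$, with $K(\sigma)\ge32K(\tau)$. If $n_{j-1}\le n<n_j$, then $E_n\le4K(\tau/2)\le8K(\tau)$. Since $\|y_\sigma\|^2\le J(\sigma)$, we have $|\langle y_\sigma,z_n\rangle|\le M_n/2$, and so

$$M_n/2\le D_n+\langle y_\tau-y_\sigma,z_n\rangle.$$

Expanding the last quadratic in (8) about $y_\tau$ shows that

$$\|A_\tau^{-1/2}(y_\tau-y_\sigma)\|^2\le J(\sigma)/\sigma\lesssim J(\tau)/\tau.$$

Therefore $K(\tau)M_n^2\lesssim\Phi^*/\tau$. With (14), this gives

$$\|z_n\|^2\lesssim\Phi^*/\tau\quad(n_{j-1}\le n<n_j),\qquad\sum_{n_{j-1}<k\le n_j}\alpha_k^2\lesssim\Phi^*/\tau.$$

Taking expectations in the second bound,

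$$\mathbb E\Theta_{n_j}-\mathbb E\Theta_{n_{j-1}}\lesssim2^{j(\kappa+\gamma-1)}(1+\mathbb E\Theta_{n_j}).$$

The exponent is negative, so $\mathbb E\Theta_{n_j}$ is bounded and $\mathbb E\Phi^*\lesssim\tau^\gamma$. Every large $n<n_*$ with $E_n>0$ lies in some $[n_{j-1},n_j)$ with $2^j>n$. If $E_n=0$, then $z_n$ and all later $c_k$ vanish. Both claims in (16) follow. In particular, $\sum\alpha_k^2$ and $\sum|c_k^0|_\pi^2$ are almost surely finite.

**(e) The fluctuations.** On the event $n_*=\infty$, put $\Xi=\sum_k\alpha_k^2\ell(g_k)<\infty$. By (13), $f_n=M_n^{-1}\sum_{k\le n}\alpha_kt(g_k)g_k$. Since $f_n\to f\notin\mathcal P$, some $g_k\notin\mathcal P$ has $\alpha_k\ne0$. Thus $\Xi>0$ almost surely.

We separate drift from noise, as is usual for stochastic least squares [2]. Define

$$w_n=\sum_{m<k\le n}q_{k-1}\psi_{n-k},\qquad Z_n=z_n-U^*w_n,\qquad\mu_n=M_n-(t,w_n).$$

Then

$$w_{n+1}-w_n=q_nt-Tw_n=c_{n+1}^0+UZ_n.\tag{17}$$

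Write $j_k=n-\max(k,m)$. Induction using (13), (17) and $\psi_{j+1}=\psi_j-UB^jh$ gives

$$Z_n=\sum_{k\le n}B^{j_k}\big(\alpha_ku(g_k)-U^*c_k^0\big),\qquad\mu_n=\sum_{k\le n}\big(\alpha_k\psi_{j_k}(g_k)-(c_k^0,\psi_{j_k})\big).\tag{18}$$

Call a sequence $a_n$ *negligible* if $\sum_{n\le N}|a_n|=o(N^\gamma)$. We show that the following are almost surely negligible:

$$\|Z_n\|^2-\Xi n^{\gamma-1},\quad|UZ_n|_\pi^2,\quad K(n)\mu_n^2,\quad q_n\mu_n,\quad\langle U^*w_n,Z_n\rangle.\tag{19}$$

It is enough to consider sums over $N<n\le2N$, denoted by $\sum_n$, where $N$ is a large power of 2. Write $Y_N\preceq a_N$ if almost surely $Y_N=O(a_NN^\varepsilon)$ for every $\varepsilon>0$. For $Y_N\ge0$, Markov's inequality and the Borel–Cantelli lemma show that this follows from $\mathbb EY_N\lesssim a_N$, whether or not we condition on $g_1,\dots,g_m$. For example, (16) gives $\sum_n\|z_n\|^2\preceq N^\gamma$.

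Let $l=\lfloor N^{\gamma/8}\rfloor$, and put

$$Z_n'=\sum_{k\le l}\alpha_kB^{j_k}u(g_k),\qquad\mu_n'=\sum_{k\le l}\alpha_k\psi_{j_k}(g_k).$$

We first show that, for some $\varepsilon_1>0$,

$$\sum_n\big(\|Z_n-Z_n'\|^2+K(n)(\mu_n-\mu_n')^2\big)\preceq N^{\gamma-\varepsilon_1}.\tag{20}$$

The remainder in (18) has three parts.

1. The terms containing $c_k^0$ with $k\le l$ contribute $O(l^2)$, by (10).
2. The terms with $k>l$ become martingale differences when $c_k^0$ is replaced by $c_k$. By (9) and (16), their expected contribution given $g_1,\dots,g_m$ is $\lesssim\sum_n\sum_{l<k\le n}(n-k+1)^{\gamma-1}\mathbb E|c_k|_\pi^2\lesssim N^\gamma l^{-\kappa}$.
3. The error of this replacement contributes $O(N^{\gamma-\varepsilon_0}\log N)$, by (10), Minkowski's inequality and (15).

This proves (20).

For $k\le l$ we have $N/2\le j_k\le2N$, and the $\alpha_k$ are almost surely bounded. The remaining estimates on the nodes use their unconditional law. For deterministic $p=\lambda t-Uy$, we have $\mathbb E\,p(g_k)^2\lesssim|p|_\pi^2$, including for $k=0$ by (7). Thus (9) and (10) give

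$$\sum_nK(n)\mu_n'^2\preceq l^2,\qquad\sum_n|UZ_n'|_\pi^2\preceq l^2N^{\gamma-1}.$$

For $k<k'\le l$, integrating first over $g_{k'}$ and using (9) gives

$$\mathbb E\,\big|\langle B^{j_k}u(g_k),B^{j_{k'}}u(g_{k'})\rangle\big|\lesssim N^{\gamma/2-1}.$$

The off-diagonal terms in $\sum_n\|Z_n'\|^2$ therefore have total absolute value $\preceq l^2N^{\gamma/2}\le N^{3\gamma/4}$. By (9), (11) and dominated convergence, the diagonal part of $\|Z_n'\|^2$ is $(\Xi+o(1))n^{\gamma-1}$.

Together with (20) and the Cauchy–Schwarz inequality, these estimates settle the first three sequences in (19). They also settle the fourth, because $|q_n\mu_n|\le\|z_n\|(3K(n))^{1/2}|\mu_n|$ and the bound on $\sum_nK(n)\mu_n^2$ saves a power of $N$.

For the fifth, (20) and $\|U^*w_n\|\le\|z_n\|+\|Z_n\|$ allow us to replace $Z_n$ by $Z_n'$. Now

$$\langle U^*w_n,Z_n'\rangle=\sum_{m<i\le n}\sum_{k\le l}q_{i-1}\alpha_k\,(T\psi_{n-i+j_k})(g_k).$$

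For fixed $i$ and $k$, the indices $n-i+j_k$ are distinct and lie in $[N/2,4N]$. By (10),

$$\sum_{k\le l}\ \sum_{N/2\le j\le4N}|(T\psi_j)(g_k)|\preceq l\,(J(N)/N)^{1/2}.$$

For $m\le i<2N$, we have $q_i\le\|z_i\|(3K(i))^{1/2}$ and $J(N)/N\le2J(i)/i$. Hence (16) gives

$$\sum_n|\langle U^*w_n,Z_n'\rangle|\preceq l\sum_{m\le i<2N}\|z_i\|\,i^{-1/2}\preceq lN^{\gamma/2}.$$

This proves the claim about (19).

By (17),

$$|w_{n+1}|_\pi^2-|w_n|_\pi^2=2\big(\|z_n\|^2-\|U^*w_n\|^2-q_n\mu_n\big)+|c_{n+1}^0+UZ_n|_\pi^2.$$

Expanding $z_n=U^*w_n+Z_n$ and summing this identity, we reach the two relations on which the rest of the proof depends:

$$\|z_n\|^2=\|U^*w_n\|^2+\Xi n^{\gamma-1}+\text{negligible},\qquad|w_n|_\pi^2\sim\frac{2\Xi}\gamma n^\gamma.\tag{21}$$

**(f) The lower bound.** A negligible sequence is $o(n^{\gamma-1})$ along a set of integers of density one. Along a suitable such set, (19) and (21) give $\|z_n\|^2\ge(\Xi-o(1))n^{\gamma-1}$ and $K(n)\mu_n^2=o(\|z_n\|^2)$. Along the same set, (8) and (21) give

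$$K(2n/\gamma)(M_n-\mu_n)^2\le\|U^*w_n\|^2+\frac\gamma{2n}|w_n|_\pi^2=(1+o(1))\|z_n\|^2.$$

It follows that $E_n=\|z_n\|^2/M_n^2\ge(1-o(1))K(2n/\gamma)$ on this set. Since $E_n$ is nonincreasing and $\tau K(\tau)$ is nondecreasing, the bound extends to all $n$. Finally, $K(2n/\gamma)\ge\gamma K(n)/2$. This proves (ii).

**(g) The constant.** The sequence $\varphi_j=(t,\psi_j)$ is nonnegative and nonincreasing. It satisfies $(\psi_i,\psi_j)=\varphi_{i+j}$ and $\sum_j\varphi_j(1+1/\tau)^{-j-1}=J(\tau)$. Under the hypothesis of (iii), the Tauberian theorem gives $\varphi_n\sim J(n)/(n\Gamma(s))$.

Put $\theta=(1+\gamma-s)/2>0$, and define

$$\bar q_{k-1}=C_0k^{\gamma/2-1}\varphi_k^{-1/2},\qquad\bar w_n=\sum_{m<k\le n}\bar q_{k-1}\psi_{n-k}.$$

The sequence $\bar q$ is regularly varying with index $\theta-1$. Riemann sums, dominated by means of Potter's bounds, give

$$|\bar w_n|_\pi^2\sim C_0^2n^\gamma\int_0^1\!\!\int_0^1(xy)^{\theta-1}(2-x-y)^{s-1}dx\,dy,\qquad(t,\bar w_n)\sim\bar q_nJ(n)\frac{\Gamma(\theta)}{\Gamma(\theta+s)}.\tag{22}$$

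By (21), we can choose the random constant $C_0>0$ so that $|w_n|_\pi^2-|\bar w_n|_\pi^2=o(n^\gamma)$.

Let $Q_n=\sum_{m<k\le n}q_{k-1}$, define $\bar Q_n$ likewise, and put $\Delta_n=Q_n-\bar Q_n$. For fixed $n$, the numbers $\eta_j=(\psi_j,w_n+\bar w_n)$ are nonnegative and nonincreasing in $j$. Summation by parts gives

$$|w_n|_\pi^2-|\bar w_n|_\pi^2=\Delta_n\eta_0-\sum_{m<k<n}\Delta_k(\eta_{n-k-1}-\eta_{n-k}).$$

If $|\Delta_n|=\max_{k\le n}|\Delta_k|$, the right side has absolute value at least

$$|\Delta_n|\eta_{n-m-1}\ge|\Delta_n|\varphi_{2n}\bar Q_n.$$

Since $\varphi_{2n}\bar Q_n^2\asymp n^\gamma$, we get $\Delta_n=o(\bar Q_n)$ along these indices. As $\bar Q_n$ increases to infinity, it follows that $Q_n\sim\bar Q_n$ along all integers. Therefore

$$\sum_{n\le N}(t,w_n)=\sum_{j<N-m}\varphi_jQ_{N-j}\sim\sum_{n\le N}(t,\bar w_n)\asymp\big(N^{1+\gamma}J(N)\big)^{1/2}.$$

By (19) and the Cauchy–Schwarz inequality, $\sum_{n\le N}|\mu_n|$ is of smaller order. Thus the partial sums of $q_n$ and $M_n$ are equivalent to those of $\bar q_n$ and $(t,\bar w_n)$, respectively. These partial sums are regularly varying with positive indices, so the same equivalences hold for sums over $N<n\le\lambda N$, for any fixed $\lambda>1$.

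Since $q_n=E_nM_n$ and $M_n>0$,

$$E_{\lfloor\lambda N\rfloor}\le\frac{\sum_{N<n\le\lambda N}q_n}{\sum_{N<n\le\lambda N}M_n}\le E_N.$$

By (22), the middle term lies asymptotically between $K(\lambda N)$ and $K(N)$, each multiplied by $\Gamma(\theta+s)/\Gamma(\theta)$. Letting $N\to\infty$ and then $\lambda\downarrow1$ proves (6). If $V<\infty$, then $K(n)\sim V/n$, so $s=1$ and the constant is $\gamma/2$. □

**Remark 2.** When finite, $V$ is the least value of $\int W^2\|f-v\|^2d\pi$ over representations $f=\int W(v)\,v\,d\pi$ with $\int W\,d\pi=1$. For the best $W$, the Monte Carlo residual $n^{-1}\sum_{i\le n}W(g_i)(f-g_i)$ has mean squared norm $V/n$. Without knowing $W$, CI-ELM improves on this asymptotically by the factor $2/\gamma>2$. The same case shows that the constant $\gamma/2$ in (ii) cannot be increased.

**Remark 3.** Part (i) also covers the sigmoid and Gaussian nodes tested in [7]. Their parameters are uniform on a box in $\mathbf R^{d+1}$, and the node is a Lipschitz function of the parameters. Averaging over a parameter ball of radius $\varepsilon$ gives $\Lambda_\tau^1\lesssim\varepsilon^{-d-1}+\tau\varepsilon^2$ on $\mathcal G$. This is the required bound with $\gamma=(d+1)/(d+3)$. We do not claim (ii) or (iii) for these nodes.

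**Remark 4.** Dense linear span in $L^2(X)$ does not by itself ensure convergence, so the hypothesis in [7] needs strengthening. Take $X=[0,1]$, $f\equiv2$, Gaussian parameters, and

$$G(x,a,b)=1+2\sqrt2\cos\big(2\pi(1+\lfloor|a|\rfloor)x+b\big).$$

The span is dense. However, $\|f-g_n\|^2=5>4\ge E_{n-1}$, so $\beta_n<1$ by (12). Hence $1-\int f_n=\prod_{k\le n}(1-\beta_k)>0$, and $\|e_n\|>1$ for every $n$.

Convergence does hold, without (R1) or (R2), whenever $f$ is in the closed *affine* hull of $\mathcal G$. This follows from the comparison argument of [3,10]. Take a bounded $W$ with $\int W\,d\pi=1$, and compare $\beta_n$ with $\varepsilon W(g_n)$. The numbers $a_n=\mathbb EE_n-\|f-\int W(v)\,v\,d\pi\|^2$ then satisfy $a_n\le(1-\varepsilon)a_{n-1}+C_W\varepsilon^2$ for every $\varepsilon\in(0,1)$. Thus $\limsup a_n\le0$. Such integrals are dense in the closed affine hull and $E_n$ is nonincreasing, so $E_n\to0$ almost surely.

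## 3. Performance evaluation

We now evaluate CI-ELM analytically for the additive nodes

$$g_\omega(\mathbf x)=(\mathbf a\cdot\mathbf x+b)_+^k,\qquad\omega=(\mathbf a,b)\ \text{uniform on }[-1,1]^{d+1}.$$

Here $k\ge0$ is an integer, with $k=0$ giving threshold nodes and $k=1$ giving ReLU nodes. Let $X\subset\mathbf R^d$ be compact and convex with nonempty interior, and put $\nu=d+2k+1$.

**Theorem 3.1.** *These nodes are regular of order $\gamma=d/\nu$, with $\mathcal P$ the space of polynomials of degree at most $k$.*

**Proof.** We verify (R1) by local averaging and (R2) by rescaling. The second step follows the localization idea used for translation-invariant kernels in [12].

(a) A node vanishes on $X$ with positive probability. Hence $p=\lambda+\langle y,\cdot\rangle$ satisfies $\lambda^2\lesssim|p|_\pi^2$, which bounds $\Lambda_\tau^1(0)$. By homogeneity, also $\int_{S^d}\langle y,g_\omega\rangle^2d\omega\lesssim|p|_\pi^2$.

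Choose $\chi\in C_c^\infty(\mathbf R^d)$ with integral 1 and vanishing moments of orders $1,\dots,k$. For a unit vector $\omega$, identify $\omega^\perp$ with $\mathbf R^d$. The function

$$g_\omega-\int\chi(\zeta)g_{\omega+\varepsilon\zeta}\,d\zeta\tag{23}$$

vanishes where $|\omega\cdot(\mathbf x,1)|>C\varepsilon$. It is $O(\varepsilon^k)$ on the rest of $X$, which has volume $O(\varepsilon)$ uniformly in $\omega$. Consequently

$$p(v)^2\lesssim\varepsilon^{-d}|p|_\pi^2+\varepsilon^{2k+1}\|y\|^2\qquad(v\in\mathcal G).$$

Taking $\varepsilon=\tau^{-1/\nu}$ proves (R1).

(b) By Remark 1, we may restrict (5) to $\lambda=0$ and $y\perp\mathcal P$. The restricted leverage vanishes on $\mathcal P$.

Fix a node outside $\mathcal P$. In suitable Euclidean coordinates $\mathbf x=(x',x_d)$, it is a positive multiple of $(x_d)_+^k$, and the hyperplane $x_d=0$ meets the interior of $X$. Put $\Sigma=\{x':(x',0)\in X\}$, understood as one point of measure 1 when $d=1$. Define

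$$P(\zeta)=\int y(\mathbf x)\big(x_d-\zeta\cdot(x',1)\big)_+^k\,d\mathbf x,\qquad\zeta\in\mathbf R^d.$$

Almost every affine function is a nonzero multiple of some $x_d-\zeta\cdot(x',1)$. Since $y\perp\mathcal P$, we have $\langle y,g_{-\omega}\rangle=\pm\langle y,g_\omega\rangle$. Integrating out the multiple therefore gives

$$\int\langle y,\cdot\rangle^2\varrho\,d\pi=\int P(\zeta)^2\varpi(\zeta)\,d\zeta,$$

where $\varpi$ is bounded, continuous and positive.

Rescale $x_d$ and $\zeta$ by $\varepsilon=\tau^{-1/\nu}$. The restricted leverage divided by $\tau^\gamma$ becomes a fixed positive multiple of

$$\mathcal L_\varepsilon=\sup_y\frac{P(0)^2}{\int P(\zeta)^2\varpi(\varepsilon\zeta)\,d\zeta+\|y\|^2}.$$

Here $y$ is orthogonal to polynomials of degree at most $k$ and supported in $X_\varepsilon=\{(x',x_d):(x',\varepsilon x_d)\in X\}$. We show that $\mathcal L_\varepsilon$ has a positive limit.

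In the sense of distributions,

$$\partial_{\zeta_d}^{k+1}P(\zeta)=(-1)^{k+1}k!\int y\big(x',\zeta\cdot(x',1)\big)\,dx'.\tag{24}$$

Suppose $y\in L^2(\Sigma\times\mathbf R)$ and $P\in L^2(\mathbf R^d)$ satisfy (24). Write $P(\zeta)=\int\hat P(\xi)e^{i\xi\cdot\zeta}d\xi$, and let $\hat y$ be the Fourier transform of $y$ in $x_d$. The substitution $\xi=\xi_d(x',1)$ has Jacobian $|\xi_d|^{d-1}$. It shows that $\hat P$ is supported in the cone $\mathcal C=\{\xi_d(x',1):x'\in\Sigma\}$, where

$$\hat P(\xi)=c_1\xi_d^{-k-1}|\xi_d|^{1-d}\hat y(x',\xi_d),\qquad c_1\ne0.$$

By Plancherel's theorem, there are $c_2,c_3>0$ such that

$$\varpi(0)\int P^2+\|y\|^2=\int_{\mathcal C}|\hat P|^2\big(c_2+c_3|\xi_d|^\nu\big)\,d\xi.\tag{25}$$

For such pairs, $\hat P$ is integrable and $P$ is continuous. By the Cauchy–Schwarz inequality, the supremum of $P(0)^2$ divided by (25) is

$$\mathcal L=\int_{\mathcal C}\frac{d\xi}{c_2+c_3|\xi_d|^\nu}\in(0,\infty).$$

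For the lower limit, take $y=\partial_{x_d}^\nu y_0$ with $y_0\in C_c^\infty(\operatorname{int}\Sigma\times\mathbf R)$. This $y$ is admissible for small $\varepsilon$, and its $P$ lies in $L^2$. Expression (25) is then comparable to $\iint|\hat y_0|^2(|\xi_d|^\nu+|\xi_d|^{2\nu})\,dx'd\xi_d$, so these pairs are dense for the norm (25). Dominated convergence gives $\liminf\mathcal L_\varepsilon\ge\mathcal L$.

For the upper limit, take nearly optimal pairs $(y_\varepsilon,P_\varepsilon)$ with denominator 1. Along a subsequence realizing the upper limit, $y_\varepsilon\to y$ weakly in $L^2$ and $P_\varepsilon\to P$ weakly in $L^2_{\rm loc}$. The limit satisfies (24), $y$ is supported in $\Sigma\times\mathbf R$, and the left side of (25) is at most 1.

The sets $X_\varepsilon$ lie in a fixed cylinder of bounded cross-section. The argument for (23) therefore gives

$$P_\varepsilon(0)-\int\chi(\zeta)P_\varepsilon(r\zeta)\,d\zeta=O(r^{k+1/2}),$$

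uniformly in $\varepsilon$. Letting $\varepsilon\to0$ and then $r\to0$ shows that $P_\varepsilon(0)\to P(0)$. Hence $\limsup\mathcal L_\varepsilon\le\mathcal L$, and (R2) follows. □

For these nodes, $K$ measures classical smoothness. Liu, Mao and Xu [11, Theorem 2.3] prove that the Sobolev space $H^{\nu/2}(X)$ consists exactly of the integrals $\int_{S^d}W(\omega)g_\omega\,d\omega$ with $W\in L^2(S^d)$. They also show that its norm is equivalent to the least $L^2$ norm of such a $W$. The constraint $\int W\,d\pi=1$ in (3) can be met by changing $W$ on the zero node. Thus, for $f\notin\mathcal P\cup\mathcal G$,

$$K(\tau)\asymp\inf_{\phi\in H^{\nu/2}(X)}\big(\|f-\phi\|^2+\tau^{-1}\|\phi\|_{H^{\nu/2}}^2\big)\qquad(\tau\ge1).$$

By Theorem 2.2, this Sobolev $K$-functional is the exact almost sure order of $\|e_n\|^2$ for every such algebraic target. A node outside $\mathcal P$ does not belong to $H^{\nu/2}(X)$, so we also obtain the following.

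**Theorem 3.2.** *If $f\in H^{(d+2k+1)/2}(X)$ is not a polynomial of degree at most $k$, then $0<V<\infty$ and, with probability 1,*

$$\lim_{n\to\infty}n\|f-f_n\|^2=\frac{d}{2(d+2k+1)}\,V.$$

In particular, further smoothness of the target cannot make the error decay faster than $n^{-1/2}$. Table 1 lists some of the constants.

**Table 1.** Almost sure limit of $n\|e_n\|^2/V$.

| Nodes | $d=1$ | $d=2$ | $d=8$ |
|---|---|---|---|
| Threshold | 1/4 | 1/3 | 4/9 |
| ReLU | 1/8 | 1/5 | 4/11 |
| ReLU$^2$ | 1/12 | 1/7 | 4/13 |

Indices $s<1$ also occur in (6). Since $\mathcal G$ is compact, a countable family of weights is uniformly dense, so the null set in (R2) can be chosen independently of $\varrho$. Let $v\notin\mathcal P$ be a node outside this null set, and let $f=\lambda v\notin\mathcal G$. By (8), $\tau K(\tau)=\Lambda_\tau^{t^2}(f)$. Since $\Lambda_\tau^{t^2}(0)$ is bounded, this is asymptotic to $\lambda^2\Lambda_\tau^{t^2}(v)$. Hence $s=1-\gamma$ and $\|e_n\|^2/K(n)\to1/\Gamma(\gamma)$.

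## 4. Conclusion

For regular random nodes, the convergence statement of Huang and Chen can be replaced by an exact asymptotic law. Under the conditions of Theorem 2.2, the squared error of CI-ELM almost surely has the order of the regularized error $K(n)$. When $K$ is regularly varying, their ratio tends to an explicit constant that depends only on the smoothness index of the target and the order of the nodes. The theorem applies to threshold and ReLU$^k$ networks in every dimension. Matching lower bounds for analytic activations, and for targets that fail (4), are not established here.
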